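# Continuation in p for p-Spectral Clustering is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In p-spectral clustering one starts from the second eigenvector of the standard graph Laplacian and follows a local minimizer while p is lowered from 2 to a target value. We show that, for the normalized p-Laplacian of weighted graphs and every fixed target in (1,2), it is PSPACE-hard to determine where this path ends. This holds even if the path is unique, never turns back in p, and consists of nondegenerate local minimizers. It is PSPACE-hard to distinguish two outcomes. In the first, the path reaches the second eigenvector and yields an optimal Cheeger cut. In the second, it reaches a spurious local minimizer whose cut is worse by any prescribed constant factor. The edge weights have polynomial bit length and exponential range.

## 1. Introduction

The graph p-Laplacian connects spectral clustering with the Cheeger cut. Building on an inequality of Amghibech (2003), Bühler and Hein (2009) proved that thresholding its second eigenvector becomes optimal as $p\to1$. This eigenvector minimizes a non-convex functional. They therefore proposed to solve the linear problem at $p=2$ and to decrease $p$ gradually, starting each local minimization from the previous solution. Later methods use the same strategy (Pasadakis et al., 2022).

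The scheme rests on the expectation that a local minimizer moves continuously with $p$. In this paper we grant this expectation, and ask whether the scheme can then be improved to an efficient method which is guaranteed to stay on the path. Our main result is that it cannot, unless P = PSPACE. We encode a quantified Boolean formula in a weighted graph so that the path for the normalized p-Laplacian ends at the second eigenvector exactly if the formula is true. In contrast, the decision version of the Cheeger cut problem lies in NP.

Earlier lower bounds for spectral partitioning concern the cuts obtained from linear eigenvectors (Guattery & Miller, 1998; Gunluk & Oliveira, 2026). For the p-Laplacian, the variational eigenvalues are locally Lipschitz in $p$ (Zhang, 2021), and the full spectrum is finite but can be exponentially large (Colbrook, 2026). The survey of Deidda et al. (2025) expects computational difficulty as $p\to1$ from the NP-hardness of the Cheeger cut. We know of no published hardness result for the continuation itself.

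The closest results are the PSPACE-completeness of homotopy methods for fixed points and games (Goldberg et al., 2013) and of Dantzig's simplex rule (Fearnley & Savani, 2015). Exponentially long solution paths also occur for the Lasso (Mairal & Yu, 2012), although there convexity makes the end point easy to compute. In our setting the functional is prescribed, the parameter is its exponent, and only nonnegative edge weights can be chosen. Moreover, the problem is linear at the start of the path, and we require a nondegenerate minimum at every point.

The construction borrows three ideas. We obtain products from the Taylor expansion of a nonlinearity, as in neural network approximation (Leshno et al., 1993). We store bits in slowly modulated potential wells (Keyes & Landauer, 1970). We erase them by running a recursive computation backwards (Bennett, 1989).

In Section 2 we define the continuation path. In Section 3 we show that single vertices can act as gates and memory cells, and in Section 4 we combine them to evaluate a formula. Section 5 turns the circuit into a graph and proves the main theorem. Section 6 discusses its consequences and scope.

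## 2. The graph p-Laplacian and continuation in p

We consider connected graphs without loops, with weights $w_{ij}$ and degrees $d_i=\sum_jw_{ij}$. The normalized Cheeger cut is
$$\mathrm{NCC}(S,\overline S)=\frac{\mathrm{cut}(S,\overline S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(\overline S)\}},$$
where $\mathrm{vol}(S)=\sum_{i\in S}d_i$. Its minimum is $h_{\rm NCC}$. The threshold cuts of a vector $f$ are the nontrivial cuts with $S=\{i: f_i>t\}$.

Throughout, $q=p-1$ and $\phi_p(x)=|x|^q\,\mathrm{sign}(x)$. An eigenvector of the normalized p-Laplacian is a nonzero solution of
$$\sum_jw_{ij}\,\phi_p(f_i-f_j)=\lambda\, d_i\,\phi_p(f_i)\qquad\text{for all } i.$$
The functional minimized in p-spectral clustering is $F_p^{(2)}=Q_p/\mathrm{var}_p$, where
$$Q_p(f)=\sum_{\{i,j\}}w_{ij}|f_i-f_j|^p,\qquad \mathrm{var}_p(f)=\min_{c\in\mathbb R}\sum_id_i|f_i-c|^p .$$
It is invariant under scaling and under adding constants. Summing the eigenvalue equations shows that $c=0$ is optimal for every non-constant eigenvector. The critical points of $F_p^{(2)}$ are exactly the shifts of these eigenvectors. A *second eigenvector* is one which minimizes $F_p^{(2)}$ globally.

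We fix a target $p_*\in(1,2)$ and write $I=[p_*,2]$.

**Definition 2.1** *An eigenvector $f$ is regular if $f_i\ne0$ for all vertices, $f_i\neq f_j$ for all edges, and the Hessian of $F_p^{(2)}$ at $f$ is positive semidefinite with kernel $\mathrm{span}\{\mathbf 1,f\}$. A regular branch is a continuous family $f(p)$, $p\in I$, of regular eigenvectors.*

The first two conditions make the functional analytic in $(p,f)$ near the branch. The third says that $f$ is a nondegenerate local minimizer up to the two invariances.

**Proposition 2.1** *If $f$ is a regular branch, then $f(2)$ is the only second eigenvector for $p=2$, up to scaling. Every continuous family of non-constant eigenvectors on $I$ which starts at $f(2)$ agrees with $f$ up to scaling.*

**Proof:** For $p=2$, the Hessian at $f(2)$ is a positive multiple of the quadratic form $Q_2-\lambda\,\mathrm{var}_2$. This gives the first claim. The set of $p$ at which two families agree up to scaling is closed. To see that it is open, remove the invariances by fixing two coordinates at which $f(p)$ has different values. The Hessian becomes invertible, so the implicit function theorem gives local uniqueness. □

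By compactness of $I$, Newton's method with the invariances removed follows a regular branch whenever the steps in $p$ are small enough. Thus $f(p_*)$ is the outcome of every sufficiently fine continuation of this kind.

## 3. Vertices as gates

Fix an integer $K\geq2$ and an odd integer $L>2K^{1/(p_*-1)}$. Put
$$m=m(p)=(2/L)^q,\qquad\text{so that}\qquad 1/L<m<1/K\quad\text{on } I .$$
All constants below may depend on $p_*$, $K$ and $L$, but not on the formula to be encoded.

**Definition 3.1** *A gate of type $(\mu_1,\dots,\mu_r;\kappa)$ with inputs $u_1,\dots,u_r$ has the potential*
$$W(x)=\sum_j\mu_j|x-u_j|^p-\kappa\, m\,|x|^p .$$
*A state $(p,u,x)$ is stable if $x\notin\{0,u_1,\dots,u_r\}$, $W'(x)=0$ and $W''(x)>0$. It is minimal if, in addition, $x$ is the only global minimizer of $W$.*

We use the following types.

- The *average* has type $(1,1;0)$. Its output $(u_1+u_2)/2$ is stable if $u_1\ne\pm u_2$.
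- The *$\kappa$-amplifier*, for $\kappa\in\{1,K\}$, has type $(1;\kappa)$. With $\sigma=(\kappa m)^{1/q}<1$, its only critical point is $x=u/(1-\sigma)$. This is stable for $u\neq0$, since $W''(x)=pq|x|^{q-1}(\sigma^{q-1}-\sigma^q)$. For $\kappa=1$ the gain $\gamma=L/(L-2)$ does not depend on $p$.
- The *bend* has type $(1,1,2;0)$. For inputs $3+y,\,3-y,\,1$ with $y$ small, its output $\mathcal B_p(y)$ is stable and even in $y$. Expanding $W'=0$ gives, uniformly on $I$,
$$\mathcal B_p(y)=2-\tfrac14(2-p)y^2+O(y^4).\tag{1}$$
- The *latch* has type $(1/L,1,1/2;1)$. Its inputs are $1,-a,b$, and we call $(a,b)\in(0,\infty)^2$ its control.

For all types $\sum_j\mu_j\geq1>\kappa m$, so $W$ grows like $|x|^p$. The first three types have a single critical point, so their stable states are minimal.

A *circuit* is a sequence of gates in which each input is, up to sign, the constant 1, a variable of the circuit, or the output of an earlier gate.

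### 3.1. Approximation of continuous functions

At $p=2$ all gates are linear. The following lemma shows that this is essentially the only restriction on what circuits can compute.

**Lemma 3.1** *Let $\Omega\subset(0,\infty)^d$ be compact, $d\geq0$, and let $G:I\times\Omega\to(0,\infty)$ be continuous with $G(2,\cdot)$ constant. Then $G$ is a uniform limit of outputs of circuits of averages, 1-amplifiers and bends, all of whose gates are stable on $I\times\Omega$.*

**Proof:** Let $\mathcal R$ consist of the nowhere vanishing uniform limits of such outputs and their negatives. We count 1 and the variables $y_j$ as outputs.

First, $\mathcal R$ is closed under multiplication by nonzero reals. Amplifiers and signs give the factors $\pm\gamma^j$. Repeated averaging gives a dense set of factors in $[1,\infty)$ and in $(-\infty,-1]$. Averaging one factor from each half-line approximates any other nonzero factor.

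Hence, if $g,g'\in\mathcal R$ and both $g+g'$ and $g-g'$ vanish nowhere, an average shows that $g+g'\in\mathcal R$. Now let $g_1+\dots+g_k$ be any nowhere vanishing sum of members of $\mathcal R$. Start from a large constant $M$, add the $g_i$ one at a time, and finally add $-M$. Each step is of the kind just described. It follows that $\mathcal R$ contains every nowhere vanishing member of its closed linear span $\mathcal S$.

Put $\theta=2-p$. For $g\in\mathcal S$ and small $t$ we have $3\pm tg\in\mathcal R$. Stability is an open condition, so a bend gives $\mathcal B_p(tg)\in\mathcal R$. Subtract 2, divide by $t^2$ and let $t\to0$. By (1), $\theta g^2\in\mathcal S$. Polarization gives $\theta gg'\in\mathcal S$ for all $g,g'\in\mathcal S$. Thus $\mathcal S$ contains every monomial $\theta^ly^\alpha$ with $l\geq|\alpha|$.

A continuous function of $\theta$ which vanishes at 0 is a uniform limit of polynomials divisible by $\theta^{|\alpha|}$. To see this, approximate it by a function vanishing near 0, divide by $\theta^{|\alpha|}$, and apply the Weierstrass theorem. So $\mathcal S$ contains $\theta^ly^\alpha$ for all $l\ge1$, and hence every continuous function which vanishes at $p=2$. Since it contains the constants, $G\in\mathcal S$, and therefore $G\in\mathcal R$. □

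We call such a circuit a *module with target $G$*. Only finitely many different modules will be needed, each with constant accuracy, so their sizes are constants.

### 3.2. A memory cell

We next find a closed loop of controls along which the latch stays stable but does not return to its initial value.

**Lemma 3.2** *There are $p_1\in(p_*,2)$, numbers $x_-,\rho,\eta>0$, a continuous map $U:I\times[-1,1]\to(0,\infty)^2$, and a continuous function $X(p,r,u)>1$ on the compact set*
$$\{(p,r,u):\ (p\le p_1\text{ or }r=0),\ \ \|u-U(p,r)\|_\infty\le\eta\}$$
*such that:*

1. *$X(p,r,u)$ is a stable output of the latch with control $u$;*
2. *$U(p,-1)=U(p,1)$ for $p\le p_1$;*
3. *$X(p,-1,u)\le x_-+\rho$ and $X(p,1,u)\geq x_-+5\rho$;*
4. *the outputs $X(p_*,0,u)$ and $X(p_*,1,u)$ are minimal.*

**Proof:** For $x>1$ and $a>0$ put
$$P=\tfrac1L(x-1)^q+(x+a)^q-mx^q>0,\qquad D=\tfrac1L(x-1)^{q-1}+(x+a)^{q-1}-mx^{q-1}.$$
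A point $x\in(1,b)$ is critical exactly if $b=H_p(x,a):=x+(2P)^{1/q}$. We may therefore describe such states by $(x,a)$. At a critical point,
$$W''(x)/(pq)=D+\tfrac12(2P)^{1-1/q},$$
which has the sign of $\partial_xH_p$. This expression is non-increasing in $a$, so lowering $a$ preserves stability. For $a=1$, all $x>1$ and $p\in I$ give stable states, because $(x+1)^{q-1}\geq x^{q-1}/2>mx^{q-1}$. We now choose three states at $p=p_*$.

*The rest state.* Take $(x_0,1)$ with $x_0$ large, so that $b>x_0$ is large. The function $\phi_p(x+1)-m\phi_p(x)$ is bounded above on $(-\infty,1]$, so $W'<0$ there. Also $W'>0$ on $[b,\infty)$, and $H_p(\cdot,1)$ is strictly increasing. Hence $x_0$ is the only critical point, and the state is minimal.

*Two states with the same control.* Choose a compact interval $J\subset(1,\infty)$ of positive length on which $(x-1)^{q-1}/L>mx^{q-1}$. For $x_-\in J$, the state $(x_-,a)$ is stable for every $a$. Put $b=H_p(x_-,a)$ and $k=2^{1/q}$, and let $a\to\infty$. Uniformly in $x_-\in J$ we have $b/a\to k$. The functions $a^{-p}W(at)$ are uniformly coercive and converge locally uniformly to
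$$W_\infty(t)=|t+1|^p+\tfrac12|t-k|^p-(m-\tfrac1L)|t|^p .$$

All global minimizers of $W_\infty$ lie in $(0,k)$. Indeed, $W_\infty'>0$ on $[k,\infty)$. The first two terms sum to a constant plus $O(t^2)$ near 0, and $p<2$, so 0 is not a minimizer. Finally, $\psi(t)=|1+t|^p-|1-t|^p$ is strictly concave on $[0,\infty)$ with $\psi(0)=0$. For $t>0$ this gives
$$W_\infty(t)-W_\infty(-t)=\psi(t)-k\,\psi(t/k)<0 .$$
We can thus fix $a=a_1>1$ so large that, for every $x_-\in J$, all global minimizers of $W$ lie in $(\max J,b)$.

As $x_-$ ranges over $J$, the control $b$ ranges over an interval. If $x,x'$ are global minimizers for $b<b'$, then
$$|x-b|^p+|x'-b'|^p\le|x'-b|^p+|x-b'|^p,$$
and strict convexity forces $x\le x'$. Hence the minimizer is unique for all but countably many $b$. By Sard's theorem we can choose such a $b$ which is also a regular value of $H_p(\cdot,a_1)$. This fixes $x_-$ and a minimal state $(x_+,a_1)$ with the same control and $x_+>x_-$.

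*The loop.* By the implicit function theorem, $x_+$ extends to a continuous function $x_+(p)>x_-$ on some interval $[p_*,p_1]$, such that $H_p(x_+(p),a_1)=H_p(x_-,a_1)$ and both states remain stable. Keep $x_+(p)$ constant for $p\ge p_1$. Let $(\xi(p,r),a(r))$ interpolate linearly in $r$ between
$$(x_-,a_1),\quad(x_-,1),\quad(x_0,1),\quad(x_+(p),1),\quad(x_+(p),a_1)$$
at $r=-1,-\frac12,0,\frac12,1$, and put $U=(a,H_p(\xi,a))$. These states are stable if $p\le p_1$ or $r=0$, and property 2 holds.

Choose $\rho$ small, with $x_+(p)\geq x_-+6\rho$, and then choose $\eta$ small. By compactness, for controls within $\eta$ of $U(p,r)$, the interval $[\xi-\rho,\xi+\rho]$ lies in $(1,b)$, the function $W'$ changes sign on it, and $W''>0$ there. Let $X$ be the zero of $W'$ in this interval. This gives continuity and properties 1 and 3. For $p=p_*$ and $r\in\{0,1\}$, all global minimizers stay in the interval when $\eta$ is small, which gives property 4. □

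## 4. Evaluating a formula by lowering p

Consider a quantified Boolean formula with variables $z_1,\dots,z_n$, quantified in this order. Its quantifier-free part $\chi$ is built from literals by binary conjunctions and disjunctions. Deciding the truth of such formulas is PSPACE-complete (Stockmeyer & Meyer, 1973).

We write $1$ for true and $-1$ for false. Put $V_{n+1}=\chi$ and
$$V_i(z_1,\dots,z_{i-1})=\mathrm{op}_i\big(V_{i+1}(z_1,\dots,z_{i-1},-1),\,V_{i+1}(z_1,\dots,z_{i-1},1)\big),$$
where $\mathrm{op}_i$ is max for an existential and min for a universal quantifier. Then $V_1$ is the truth value. A *solution* of a circuit at $p$ assigns to every gate an output which is stable for its inputs.

**Proposition 4.1** *From the formula one can construct in polynomial time a circuit without variables, with $N$ gates, whose last gate is its only $K$-amplifier. It has a continuous family of solutions $x(p)$, $p\in I$, and a solution $x^*$ at $p_*$, such that for a constant $\delta>0$:*

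1. *all gate states of these solutions lie in a compact set of stable states independent of the formula, and those of $x^*$ lie in such a set of minimal states;*
2. *$x_N^*\ge L+\delta$, and $x^*_N\geq|x_v^*|+\delta$ for all $v<N$;*
3. *if the formula is true, then $x(p_*)=x^*$;*
4. *if it is false, then $x_v(p_*)\geq|x_N(p_*)|+\delta$ for some $v<N$.*

**Proof:** A *signal* $y\in[-9,9]$ is stored as the gate output $y+10$. We write $y\approx G$ if it is produced by a module with target $G+10$ and error less than $1/4$. Let $\mathrm{cl}(y)=\max\{-1,\min\{1,2y\}\}$, which removes this error from a signal close to $\pm1$. Fix three continuous functions:

- $e:I\to[0,1]$ with $e=1$ on $[p_*,p_1]$ and $e(2)=0$;
- $\tau:I\to[0,9/2]$ with $\tau(p_*)=9/2$ and $\tau=0$ on $[p_1,2]$;
- $\mathrm{rd}:\mathbb R\to[-1,1]$, equal to $-1$ up to $x_-+\rho$ and equal to $1$ from $x_-+5\rho$ on.

The factor $e(p)$ will make the targets constant at $p=2$, as Lemma 3.1 requires.

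*Clocks.* Define continuous functions $T,Z,\alpha,\beta$ of $t\in\mathbb R$. For $t\le1$ they equal $0,-1,0,0$. They change only as follows, linearly on each interval.

| $t$ | change | purpose |
|---|---|---|
| $[1,2]$ | $T:0\to8$ | evaluate the subformula |
| $[2,3]$ | $\alpha:0\to1$ | store its value |
| $[3,4]$ | $T:8\to0$ | undo the evaluation |
| $[4,5]$ | $Z:-1\to1$ | flip the variable |
| $[5,6]$ | $T:0\to8$ | evaluate again |
| $[6,7]$ | $\beta:0\to1$ | store the second value |

The circuit begins with the signals
$$t_0\approx\tau(p),\qquad t_{i+1}\approx e(p)\,T(t_i)\quad(0\le i\le n).$$
They are continuous functions of $p$. Write $\zeta_i=Z(t_i)$. If $t_{i+1}>1$, then $T(t_i)>0$, so $t_i\in(1,4)\cup(5,\infty)$. Also $t_0>1$ forces $p<p_1$. By induction,
$$t_i>1\ \Longrightarrow\ p<p_1\ \text{ and }\ \zeta_j\in\{-1,1\}\text{ for all }j<i.\tag{2}$$

For $i=n+1,\dots,1$ we now add gates which produce a signal $o_i$, and choose their outputs continuously in $p$, such that
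$$t_i\geq7\ \Longrightarrow\ \mathrm{cl}(o_i)=V_i(\zeta_1,\dots,\zeta_{i-1}).\tag{3}$$

*The quantifier-free part.* Create signals $y_j\approx e(p)Z(t_j)$ for $1\le j\le n$. For each conjunction of $\chi$, create a signal $y\approx e(p)\min\{\pm\mathrm{cl}(y'),\pm\mathrm{cl}(y'')\}$ from the signals of its arguments, with minus signs for negated variables. Use max for disjunctions. By (2), the final signal $o_{n+1}$ satisfies (3).

*A quantifier.* Suppose that $o_{i+1}$ has been constructed. We add latches $A_i$ and $B_i$. Their controls are computed to accuracy $\eta$ by modules with the target
$$\frac{1+\mathrm{cl}(o_{i+1})}2\,U\big(p,e(p)s\big)+\frac{1-\mathrm{cl}(o_{i+1})}2\,U\big(p,-e(p)s\big),\tag{4}$$
where $s=\alpha(t_i)$ for $A_i$ and $s=\beta(t_i)$ for $B_i$.

To specify the output of $A_i$, put
$$r(p)=\alpha(t_i)\,V_{i+1}(\zeta_1,\dots,\zeta_{i-1},-1)$$
where $t_i>1$, and $r(p)=0$ elsewhere. This function appears only in the analysis. By (2), the arguments $\zeta_j$ are locally constant on the open set $\{t_i>1\}$. Since $\alpha(t)=0$ for $t\le2$, the function $r$ is continuous, and it vanishes for $p\geq p_1$.

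The target (4) equals $U(p,r(p))$, as the following cases show.

- If $s=0$, both are $U(p,0)$.
- If $s=1$, then $p<p_1$, and both are $U(p,1)=U(p,-1)$, whatever the value of $o_{i+1}$.
- If $0<s<1$, then $t_i\in(2,3)$. Hence $e(p)=1$, $\zeta_i=-1$ and $t_{i+1}>7$, and the equality follows from (3).

We may therefore take $X(p,r(p),u(p))$ as the output of $A_i$, where $u(p)$ is its actual control. It is stable and continuous in $p$. The same argument applies to $B_i$, with $\beta$, the last argument $+1$ and the interval $(6,7)$. Finally set
$$o_i\approx e(p)\,\mathrm{op}_i\big(\mathrm{rd}(A_i),\mathrm{rd}(B_i)\big).$$
If $t_i\geq7$, then $\alpha(t_i)=\beta(t_i)=1$, and property 3 of Lemma 3.2 gives (3).

*The result.* Add one more latch $A_0$ in the same way, using $t_0$ and $o_1$, with $r(p)=\alpha(t_0)V_1$. At $p_*$ we have $t_0\in(4,5)$, and hence $t_i<1$ for all $i\geq1$. So $A_0$ has $r=V_1$, and every other latch has $r=0$.

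Let $\Gamma>1$ be the gain of the $K$-amplifier at $p_*$. Add a reference module with constant target $\Gamma(x_-+3\rho)$ and error less than $\rho$. All outputs so far are bounded in absolute value by a constant $M\geq L$. Choose $j$ with $\gamma^j>M+1$. Pass the reference and $A_0$ through separate chains of $j$ 1-amplifiers, and end the chain of $A_0$ with a $K$-amplifier, which is gate $N$. This defines $x(p)$.

Obtain $x^*$ from $x(p_*)$ by giving $A_0$ the output $X(p_*,1,u(p_*))$ and recomputing its chain. This is possible because $U(p_*,1)=U(p_*,-1)$. All states of $x^*$ are minimal by Lemma 3.2. We have used finitely many kinds of modules on compact domains, the latch states of that lemma, and two chains of fixed length. This proves claim 1, and claim 3 holds by definition.

At $p_*$, gate $N$ has the output $\Gamma\gamma^jA_0$. The reference chain ends between $\Gamma\gamma^j(x_-+2\rho)$ and $\Gamma\gamma^j(x_-+4\rho)$. In $x^*$ we have $A_0\geq x_-+5\rho$, whereas for a false formula $x(p_*)$ has $1<A_0\le x_-+\rho$. Together with $\Gamma>1$ and the choice of $j$, this gives claims 2 and 4. □

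## 5. From circuits to p-spectral clustering

An edge acts on both of its ends, whereas a gate should not affect its inputs. We make this reaction negligible by giving each gate much lighter edges than the preceding one.

### 5.1. The graph

Let $\varepsilon=2^{-C_0N}$, where $C_0$ is a sufficiently large integer constant. The graph is built in three steps.

1. The *core* is a path with unit weights on vertices $[j]$, for $j=-L,-L+2,\dots,L$. They have level 0, and the mirror image of $[j]$ is $[-j]$. Put $\kappa=1$ at the two ends and $\kappa=0$ elsewhere.
2. Gate $v\in\{1,\dots,N\}$ gives a vertex $v$ and a mirror image $\bar v$, both of level $v$ and with the $\kappa$ of the gate. For an input of weight $\mu$, join $v$ to the source of that input by an edge of weight $\mu\varepsilon^v$. The source of the constant 1 is $[1]$, and for a negated input we use the mirror image of the source. Add the mirror image of each such edge. Weights of parallel edges are summed.
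3. Attach to each vertex $u$ of level $v$ with $\kappa_u>0$ a *leaf* $u'$, also of level $v$, by an edge of weight $\kappa_u\varepsilon^{v-1}$.

The graph is connected, has $O(N)$ vertices and edges, and its weights have $O(N^2)$ bits. We call the vertices of steps 1 and 2 *inner*. Given a solution $x$, the *ideal value* is $j$ at $[j]$, $x_v$ at $v$, and $-x_v$ at $\bar v$. A leaf has the ideal value of its neighbor.

### 5.2. Eigenvectors

**Proposition 5.1** *For each solution $(p,x)$ in Proposition 4.1 there is a regular eigenvector $f[p,x]$, depending continuously on $(p,x)$, whose entries are within $O(\sqrt\varepsilon)$ of the ideal values. The vector $f[p_*,x^*]$ is the only second eigenvector for $p_*$, up to scaling.*

**Proof:** *Elimination of the leaves.* For $\lambda\in(0,1)$ put
$$\Phi(g)=Q_p(g)-\lambda\sum_id_i|g_i|^p.$$
Its nonzero critical points are the eigenvectors for $\lambda$, and by homogeneity $\Phi$ vanishes at them.

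A leaf with edge weight $w$ contributes $w(|g_{u'}-g_u|^p-\lambda|g_{u'}|^p)$. As for an amplifier, the only critical point in $g_{u'}$ is $g_u/(1-\lambda^{1/q})$. It is a global minimum, nondegenerate if $g_u\neq0$, with value $-w\lambda(1-\lambda^{1/q})^{-q}|g_u|^p$. Define $\ell$ by
$$\varepsilon\ell=\lambda+\lambda(1-\lambda^{1/q})^{-q}.$$
The right side maps $(0,1)$ onto $(0,\infty)$ with derivative at least 2. Thus $\lambda$ is a smooth function of $\ell>0$, with $\lambda\le\varepsilon\ell/2$ and $0<\partial\lambda/\partial\ell\le\varepsilon/2$.

Minimizing $\Phi$ over the leaves gives
$$\Phi^\circ(g)=\sum_{\{i,j\}\text{ inner}}w_{ij}|g_i-g_j|^p-\sum_{u\text{ inner}}\big(\kappa_u\ell\,\varepsilon^{v(u)}+\lambda d_u^\circ\big)|g_u|^p .$$
Here $v(u)$ is the level of $u$, and $d_u^\circ=O(\varepsilon^{v(u)})$ is its degree without the leaf edge. Critical points of $\Phi^\circ$ extend to critical points of $\Phi$.

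*Existence.* We seek a critical point which is odd under the mirror symmetry and has $f_{[L]}=L$. The unknowns are
$$Y=(f_{[1]},f_{[3]},\dots,f_{[L-2]},\ \ell,\ f_1,\dots,f_N).$$
By symmetry it suffices to solve the equations at $[1],[3],\dots,[L]$ and at $1,\dots,N$. Divide the equation at level $v$ by $p\,\varepsilon^v$, and write the system as $E(Y)+\tilde E(Y)=0$. Here $\tilde E$ collects the edges to higher levels and the terms $\lambda d_u^\circ$. Then $E$ consists of the equations of the core path and the gate equations, with $\ell$ in place of $m$. It vanishes at
$$Y^0=(1,3,\dots,L-2,\ m,\ x_1,\dots,x_N).$$
In particular, the equation at $[L]$ reads $2^q-mL^q=0$.

We use maximum norms. By claim 1 of Proposition 4.1, the ideal values and their differences along inner edges are bounded and bounded away from zero. Hence, on a ball of constant radius about $Y^0$, the Jacobian of $E$ is bounded and Lipschitz with uniform constants. On this ball $\tilde E$ and its Jacobian are $O(\varepsilon)$.

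The Jacobian $\mathsf J$ of $E$ at $Y^0$ is block lower triangular. Its first block is a positive definite tridiagonal matrix of constant size. The next diagonal entry is $-L^q$, and the remaining ones are the numbers $W''(x_v)/p$, which are bounded below. Forward substitution gives $\|\mathsf J^{-1}\|\le C^N$.

Consider the map $Y\mapsto Y-\mathsf J^{-1}(E+\tilde E)(Y)$ on the ball of radius $\sqrt\varepsilon$ about $Y^0$. Its Lipschitz constant is $O(C^N\sqrt\varepsilon)$, and it moves the center by $O(C^N\varepsilon)$. For large $C_0$ it is a contraction of the ball. Its fixed point depends continuously on $(p,x)$ and gives an eigenvector $f$ with $0<\lambda=O(\varepsilon)$. The entries of $f$ are within $O(\sqrt\varepsilon)$ of the ideal values. They are nonzero and differ along every edge, including the leaf edges.

*A growth estimate.* Let $\omega(t)=\min\{t^2,|t|^p\}$, and let $\Delta$ be a vector on the inner vertices with $\Delta_{[\pm L]}=0$. We claim that, for a constant $c>0$,
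$$\Phi^\circ(f+\Delta)\geq c\sum_u\varepsilon^{v(u)}\omega(\Delta_u)\tag{5}$$
whenever $\|\Delta\|_\infty\le c$, and for all such $\Delta$ without the norm bound if $(p,x)=(p_*,x^*)$.

Every gate satisfies
$$W(x_v+t)-W(x_v)\geq c_1\omega(t)\tag{6}$$
for small $t$, by stability. For $x^*$ this holds for all $t$, by minimality, compactness and the growth of $W$.

Put $\Lambda_y(t)=|y+t|^p-|y|^p-p\,\phi_p(y)\,t$. For $|y|$ in a fixed compact subset of $(0,\infty)$, Taylor expansion at $t=0$ and comparison at infinity give
$$c_2\omega(t)\le\Lambda_y(t)\le C\omega(t),\qquad|\partial_y\Lambda_y(t)|\le C\omega(t),\qquad|t\Lambda_y'(t)|\le C\omega(t).$$
For $0<\nu<1$, convexity then yields
$$\Lambda_y(t-s)\geq\Lambda_y(t)-\Lambda_y'(t)s\geq\Lambda_y(t)-C\nu\,\omega(t)-C\nu^{-1}\omega(s).\tag{7}$$
For the last step, distinguish $|s|\le\nu|t|$ from $|s|>\nu|t|$.

Since $\Phi^\circ$ and its gradient vanish at $f$, we may replace each power in $\Phi^\circ(f+\Delta)$ by the corresponding remainder $\Lambda$. The terms of a gate vertex $v$ and of its input edges, divided by $\varepsilon^v$, are
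$$\sum_j\mu_j\Lambda_{f_v-f_j}(\Delta_v-\Delta_j)-(\kappa_v\ell+O(\varepsilon))\,\Lambda_{f_v}(\Delta_v),$$
where $j$ runs over the input vertices. Apply (7), and replace $f$ and $\ell$ by the ideal values and $m$. The expression is at least
$$W(x_v+\Delta_v)-W(x_v)-O(\nu+\sqrt\varepsilon)\,\omega(\Delta_v)-O(\nu^{-1})\sum_j\omega(\Delta_j).$$
For a small constant $\nu$, (6) bounds this below by $\frac12c_1\omega(\Delta_v)-O(1)\sum_j\omega(\Delta_j)$. The same holds for $\bar v$.

The core terms are at least a constant times $\sum_j\omega(\Delta_{[j]})$, because the path has constant length, $\Delta$ vanishes at its ends, and $\lambda=O(\varepsilon)$. In the sum over all levels, a vertex $u$ receives negative terms of total size $O(\varepsilon^{v(u)+1})\,\omega(\Delta_u)$. Its own positive term absorbs them, which proves (5).

*Regularity.* On the affine space $\{g: g_{[\pm L]}=\pm L\}$, the Hessian of $\Phi$ at $f$ is positive definite, by (5) and nondegeneracy at the leaves. Moreover,
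$$\mathrm{var}_p(g)\,\big(F_p^{(2)}(g)-\lambda\big)\geq\Phi(g),\tag{8}$$
and both sides vanish to first order at $f$. So the Hessian of $F_p^{(2)}$ is positive definite on this space. Its direction space is complementary to $\mathrm{span}\{\mathbf 1,f\}$, which lies in the kernel by invariance. Hence $f$ is regular.

*Global minimality.* Let $(p,x)=(p_*,x^*)$, and let $g$ be non-constant. If $g_{[L]}\neq g_{[-L]}$, scale and shift $g$ so that $g_{[\pm L]}=\pm L$. Then (5) gives $\Phi(g)\geq0$, with equality only for $g=f$.

Otherwise shift $g$ so that $g_{[\pm L]}=0$. Apply (5) to $\Delta=tg$, divide by $t^p$, and let $t\to\infty$. This gives $\Phi(g)>0$ unless $g$ is supported on the leaves, and in that case $\Phi(g)>0$ because $\lambda<1$. The claim follows from (8). □

### 5.3. The Cheeger cut and the main theorem

Let $S_+$ consist of vertex $N$ and its leaf, and let $S_-$ be its mirror image.

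**Lemma 5.1** *The optimal Cheeger cuts are given by $S_+$, $S_-$ and $S_+\cup S_-$, and $h_{\rm NCC}=\varepsilon/(2K+\varepsilon)$. Every other cut has $\mathrm{NCC}\geq\varepsilon/3$.*

**Proof:** The total volume is $4/\varepsilon+O(1)$, and the levels above $v$ have total volume $O(\varepsilon^v)$. A cut which separates two vertices of level 0 has weight at least 1, so its value is at least $\varepsilon/3$.

Otherwise let $S$ be the side which avoids level 0. It is the side of smaller volume. Let $v$ be its lowest level. If a leaf edge of level $v$ is cut, the value is at least $1/5$. If not, $S$ contains $j\in\{1,2\}$ of the vertices $v,\bar v$, together with their leaves if they have any. All their input edges are cut, so
$$\mathrm{NCC}(S,\overline S)\geq\frac{j\varepsilon^v}{2j\kappa_v\varepsilon^{v-1}+O(\varepsilon^v)} .$$
For $v<N$ we have $\kappa_v\le1$, and this is at least $\varepsilon/3$. For $v=N$ we obtain the three listed sets, each with value exactly $\varepsilon/(2K+\varepsilon)<\varepsilon/3$. □

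We can now state the main result.

**Theorem 5.1** *Fix $p_*\in(1,2)$ and $R>1$. Every quantified Boolean formula can be transformed in polynomial time into a connected graph without loops, with positive rational edge weights, whose normalized p-Laplacian has the following properties.*

1. *It has a regular branch $f(p)$ on $[p_*,2]$.*
2. *Its second eigenvector for $p_*$ is unique up to scaling, and thresholding it yields an optimal Cheeger cut.*
3. *If the formula is true, then $f(p_*)$ is this second eigenvector.*
4. *If the formula is false, then $f(p_*)$ is not a second eigenvector, and each of its threshold cuts has $\mathrm{NCC}\geq R\,h_{\rm NCC}$.*

**Proof:** Take $K\geq3R/2$ and the graph of Section 5.1. The modules and $C_0$ are fixed once $p_*$ and $R$ are fixed, so the construction takes polynomial time. By Proposition 5.1, $f(p)=f[p,x(p)]$ is a regular branch, and $f^*=f[p_*,x^*]$ is the unique second eigenvector.

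By claim 2 of Proposition 4.1, the entries of $f^*$ on $S_+$ exceed all its other entries. Thus $S_+$ gives a threshold cut, which is optimal by Lemma 5.1. If the formula is true, then $f(p_*)=f^*$.

If it is false, claim 4 of Proposition 4.1 and the mirror symmetry show that $S_+\cup S_-$ contains neither a maximum nor a minimum of $f(p_*)$. Each side of a threshold cut contains one of the two. So no optimal cut is a threshold cut, and in particular $f(p_*)$ is not a multiple of $f^*$. By Lemma 5.1, every threshold cut has value at least $\varepsilon/3\geq\frac{2K}3h_{\rm NCC}$. □

## 6. Consequences for the algorithmic scheme

Since the truth of quantified Boolean formulas is PSPACE-complete, Theorem 5.1 has the following immediate consequence.

**Corollary 6.1** *Fix $p_*\in(1,2)$ and $R>1$. For weighted graphs whose normalized p-Laplacian is promised to have a regular branch, it is PSPACE-hard to decide whether the branch ends at a second eigenvector. It is also PSPACE-hard to decide whether the best threshold cut of its end point is optimal or at least $R$ times the optimum.*

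Unless P = PSPACE, no choice of step sizes, predictors or Newton steps therefore gives a polynomial-time method which always returns the cut at the end of a regular branch. An oracle for optimal Cheeger cuts does not help either, unless $\mathrm{PSPACE}=\mathrm P^{\rm NP}$. The difficulty comes from the continuation alone. In our graphs the optimal cut is known in advance, and the second eigenvector for $p_*$ always finds it.

The theorem concerns the path that the scheme is meant to follow. The coarse rule $p_{t+1}=0.9\,p_t$ of Bühler and Hein (2009) visits only a constant number of exponents, and we make no hardness claim about its output. Our proof uses weights of exponential range, and the optimal cut has a small side. It does not cover polynomially bounded weights, the unnormalized p-Laplacian, or the limit $p_*\to1$ on a single graph.
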